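# A Short Proof of the KKT Conditions for Vector Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Huang, Li and Wu obtained a Karush–Kuhn–Tucker (KKT) necessary condition for weak efficiency in a Banach space. It is stated with Michel–Penot subdifferentials, for differentiable or Lipschitz data, under an Abadie or a Zangwill constraint qualification. We prove their theorem by one separation, with no subdifferential calculus. Both qualifications require a certain cone in the dual space to be closed. The short proof, like the original one, uses weak\* closedness. A separate argument shows that norm closedness of this cone implies weak\* closedness, so the theorem holds under either reading.

**Keywords** Vector optimization problem · Weakly efficient solution · KKT condition · MP subdifferential · Weak\* closed cone

## 1 Introduction

Throughout, $X$ is a real Banach space with dual $X^*$, and $[1,m]$ stands for $\{1,\dots,m\}$. For $y,z\in R^L$, we write $y<z$ if $y_l<z_l$ for every $l$. Given real functions $f_l,u_i,v_j$ on $X$, the problem under study is

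$$
\begin{aligned}
\text{(VOP)}\qquad \min\quad &F(x)=(f_1(x),\dots,f_L(x))^T,\\
\text{s.t.}\quad &u_i(x)\le 0,\quad i\in[1,m],\\
&v_j(x)=0,\quad j\in[1,n].
\end{aligned}
$$

Either family of constraints may be empty. Let $K$ be the feasible set, and for $\hat x\in K$ put $M(\hat x)=\{i:u_i(\hat x)=0\}$. A point $\hat x\in K$ is *weakly efficient*, written $\hat x\in E_w$, if no $x\in K$ satisfies $F(x)<F(\hat x)$.

For $L=1$, Ye [1] derived multiplier rules with the Michel–Penot (MP) subdifferential [2], allowing differentiable and Lipschitz functions in the same problem. Huang, Li and Wu [3, Theorem 2.1] extended her necessary condition to (VOP). They first prove a primal optimality condition and rewrite it as the minimization of a maximum of sublinear functions plus an indicator function. They then apply the convex sum rule, the formula for the subdifferential of a maximum, and the bipolar theorem.

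In finite dimensions, it is classical to obtain multipliers from separation or from theorems of the alternative; see, e.g., Jiménez and Novo [4]. The argument closest to ours is that of Goberna and Kanzi [5, Theorem 2], for convex problems in $R^n$ with possibly infinitely many inequality constraints. They establish a primal condition on the feasible directions and extend it to the contingent cone. They then apply strong separation to the convex hull of the objective subgradients and the negative of the constraint cone. We use the same separation, and that idea is not new.

Our purpose is to show that this one step yields the whole theorem of [3], including nonconvex data, equality constraints and both qualifications, in any Banach space. We separate first, so that only one descent direction has to be examined. Section 2 gives the proof, including the properties of the MP subdifferential that it uses. Section 3 settles a point left unspecified in [3], namely the topology in which the constraint cone must be closed. Section 2 does not depend on Sect. 3.

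## 2 Optimality Conditions for (VOP)

In this section, we recall the definitions and then prove one lemma and the theorem. The following textbook facts are used (see [6, Chaps. 1 and 3]).

- *Hahn–Banach.* If $p:X\to R$ is sublinear and $d\in X$, some linear functional $\xi\le p$ satisfies $\xi(d)=p(d)$.
- *Banach–Alaoglu.* Bounded weak\* closed subsets of $X^*$ are weak\* compact.
- *Separation.* If $S\subseteq X^*$ is convex and weak\* closed and $0\notin S$, some $d\in X$ satisfies $\langle \xi,d\rangle<0$ for all $\xi\in S$.
- In the weak\* topology, the convex hull of finitely many compact convex sets is compact, and the sum of a compact set and a closed set is closed.

Fix $\hat x\in K$.

**Definition 2.1** The contingent cone and the cone of feasible directions of $K$ at $\hat x$ are

$$
\begin{aligned}
T_K(\hat x)&=\{d:\ \exists\, t_k\downarrow0,\ d_k\to d\ \text{ with }\ \hat x+t_kd_k\in K\text{ for all }k\},\\
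D_K(\hat x)&=\{d:\ \hat x+td\in K\ \text{ for all sufficiently small } t>0\}.
\end{aligned}
$$

**Definition 2.2** (See [2]) For $h:X\to R$, the MP directional derivative and the MP subdifferential at $\hat x$ are

$$
\begin{aligned}
h^\diamond(\hat x,d)&=\sup_{z\in X}\limsup_{t\downarrow0}\frac{h(\hat x+t(z+d))-h(\hat x+tz)}{t},\\
\partial^\diamond h(\hat x)&=\{\xi\in X^*:\langle\xi,d\rangle\le h^\diamond(\hat x,d)\ \text{ for all } d\in X\}.
\end{aligned}
$$

As in [3], a Gâteaux derivative is required to belong to $X^*$. The next lemma goes back to Michel and Penot [2].

**Lemma 2.1** *Let $h$ be Gâteaux differentiable at $\hat x$ or Lipschitz near $\hat x$. Then $h^\diamond(\hat x,\cdot)$ is continuous, $\partial^\diamond h(\hat x)$ is nonempty, convex and weak\* compact, and*

$$
h^\diamond(\hat x,d)=\max_{\xi\in\partial^\diamond h(\hat x)}\langle\xi,d\rangle,\qquad d\in X. \tag{1}
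$$

*Proof* Put $q_t(z)=(h(\hat x+tz)-h(\hat x))/t$, so that

$$
p(d):=h^\diamond(\hat x,d)=\sup_z\limsup_{t\downarrow 0}\,[q_t(z+d)-q_t(z)].
$$

Then $|p(d)|\le\theta\|d\|$, where $\theta$ is the norm of the derivative or a Lipschitz constant. The identities $q_t(sz)=s\,q_{st}(z)$ for $s>0$ and

$$
q_t(z+e+d)-q_t(z)=[q_t(z+e+d)-q_t(z+e)]+[q_t(z+e)-q_t(z)]
$$

show that $p$ is sublinear. Hence $p$ is $\theta$-Lipschitz, and every linear $\xi\le p$ has norm at most $\theta$. Hahn–Banach now gives nonemptiness and (1). Finally, $\partial^\diamond h(\hat x)$ is a bounded intersection of weak\* closed half-spaces, so it is convex and weak\* compact. □

Let $Q$ be the convex cone, including $0$, generated by the sets

$$
\partial^\diamond u_i(\hat x)\quad (i\in M(\hat x)),\qquad \partial^\diamond v_j(\hat x),\ -\partial^\diamond v_j(\hat x)\quad (j\in[1,n]). \tag{2}
$$

The two constraint qualifications (CQ) concern this cone and the system

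$$
u_i^\diamond(\hat x,d)\le0\quad (i\in M(\hat x)),\qquad v_j^\diamond(\hat x,d)=0\quad (j\in[1,n]). \tag{3}
$$

**Nondifferentiable Abadie CQ** (See [1, 3]) Each $u_i$ and each $v_j$ is Gâteaux differentiable at $\hat x$ or Lipschitz near $\hat x$, the cone $Q$ is closed, and every solution $d$ of (3) lies in $T_K(\hat x)$.

**Generalized Zangwill CQ** (See [1, 3]) The same requirements hold with $\operatorname{cl}D_K(\hat x)$ in place of $T_K(\hat x)$.

In this section, closedness of $Q$ means weak\* closedness. This is the property used in [3], where $Q$ is identified with its bipolar for the pairing of $X^*$ with $X$.

**Theorem 2.1** KKT Condition for Weakly Efficient Solutions [3]. *Let $\hat x\in E_w$, and assume one of the following:*

(i) *the nondifferentiable Abadie CQ holds at $\hat x$, and each $f_l$ is Fréchet differentiable at $\hat x$ or Lipschitz near $\hat x$;*

(ii) *the generalized Zangwill CQ holds at $\hat x$, and each $f_l$ is Gâteaux differentiable at $\hat x$ or Lipschitz near $\hat x$.*

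*Then there are $\alpha_i,\beta_j,\gamma_j\ge0$ such that*

$$
0\in\operatorname{co}\bigcup_{l=1}^L\partial^\diamond f_l(\hat x)+\sum_{i\in M(\hat x)}\alpha_i\partial^\diamond u_i(\hat x)+\sum_{j=1}^n\beta_j\partial^\diamond v_j(\hat x)-\sum_{j=1}^n\gamma_j\partial^\diamond v_j(\hat x). \tag{4}
$$

*Proof* Let $C$ be the convex hull in (4). The sets (2) are nonempty and convex, so the assertion is that $0\in C+Q$. Suppose that this fails. Since $C$ is weak\* compact, the convex set $C+Q$ is weak\* closed. Hence there is $d\in X$ with

$$
\langle\xi+a,d\rangle<0\qquad\text{for all }\xi\in C,\ a\in Q .
$$

Taking $a=0$ and using (1), we get

$$
f_l^\diamond(\hat x,d)<0,\qquad l\in[1,L]. \tag{5}
$$

Replacing $a$ by $sa$ and letting $s\to\infty$, we get $\langle a,d\rangle\le0$ for all $a\in Q$. Equality holds for $a\in\partial^\diamond v_j(\hat x)$, because then $\pm a\in Q$. By (1), $d$ solves (3).

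In case (i), the CQ provides points $x_k=\hat x+t_kd_k\in K$ with $t_k\downarrow0$ and $d_k\to d$. In case (ii), the CQ and the continuity in Lemma 2.1 let us replace $d$ by an element of $D_K(\hat x)$ that still satisfies (5). We then have such points with $d_k=d$. In both cases,

$$
f_l(x_k)-f_l(\hat x+t_kd)=o(t_k).
$$

Indeed, in case (ii) the difference is zero. In case (i) it is $O(t_k\|d_k-d\|)$ if $f_l$ is Lipschitz, and it is $t_k\langle Df_l(\hat x),d_k-d\rangle+o(t_k)$ if $f_l$ is Fréchet differentiable. Taking $z=0$ in Definition 2.2, we conclude that

$$
\limsup_{k\to\infty}\frac{f_l(x_k)-f_l(\hat x)}{t_k}\le f_l^\diamond(\hat x,d)<0,\qquad l\in[1,L].
$$

Thus $F(x_k)<F(\hat x)$ for large $k$, contrary to $\hat x\in E_w$. □

**Remark 2.1** The proof in [3] also rests on the facts in Lemma 2.1, which it quotes, and on weak\* separation, in the form of the bipolar theorem. The following further ingredients of that proof are not needed here:

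- the convex sum rule;
- the formula for the subdifferential of a maximum [3, Lemma 2.3];
- the MP calculus for sums and negatives, and the lemma on equality constraints derived from it [3, Lemmas 2.1(ii), (iii) and 2.4];
- the vector-valued MP derivative [3, Proposition 2.1].

The two separately proved primal conditions of [3, Lemma 2.2] are replaced by the single estimate that ends our proof.

**Remark 2.2** The proof uses neither the completeness of $X$ nor the closedness of $K$. Since $x_k\to\hat x$, it also applies to local weakly efficient solutions.

## 3 Closedness of the Constraint Cone for (VOP)

In this section, we show that the word "closed" in the two qualifications may also be read as "norm closed". For reflexive $X$ this is immediate, because $Q$ is convex. In a general dual space, a norm closed convex cone need not be weak\* closed. The bipolar identity used in [3] then needs a justification, which is not given there.

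We use two more classical theorems.

- *Baire* [7, Theorems 3.11 and 8.4]. If a nonempty $G_\delta$ subset $S$ of a complete metric space is covered by countably many closed sets, one of them contains a nonempty relatively open subset of $S$.
- *Krein–Šmulian* [8, Theorem V.12.1]. A convex subset of the dual of a Banach space is weak\* closed if its intersection with every closed ball centered at $0$ is weak\* closed.

Their joint use is familiar from the theory of operators with closed range. We know of no reference for the following statement about cones.

**Proposition 3.1** *Let $P\subseteq X^*$ be a nonempty norm closed convex cone that is the union of countably many weak\* closed sets $P_k$. Then $P$ is weak\* closed.*

*Proof* Suppose not. By the Krein–Šmulian theorem, some bounded net $(a_\nu)$ in $P$ converges weak\* to a point $a\notin P$. Put

$$
S=\{y\in P:\ y+ta\notin P\ \text{ for all }t>0\}.
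$$

Then $0\in S$. By convexity it suffices to test $t=1,\frac12,\frac13,\dots$, so $S$ is a $G_\delta$ set in the norm topology. Baire's theorem gives $y\in S$, $r>0$ and $k$ such that

$$
z\in S,\quad \|z-y\|<2r\quad\Longrightarrow\quad z\in P_k. \tag{6}
$$

Choose $s>0$ with $s\|a\|<r$. The point $y+sa$ lies outside the norm closed set $P$, and the net is bounded. So there is $\varepsilon>0$ such that, for all $\nu$,

$$
\varepsilon\|a_\nu\|<r\qquad\text{and}\qquad y+\varepsilon a_\nu+sa\notin P .
$$

On the other hand, $y+\varepsilon a_\nu\in P$. Hence $\{t\ge0:y+\varepsilon a_\nu+ta\in P\}$ is an interval $[0,t_\nu]$ with $t_\nu<s$. The point $z_\nu=y+\varepsilon a_\nu+t_\nu a$ belongs to $S$, and therefore to $P_k$ by (6).

Along a subnet, $t_\nu\to t\in[0,s]$. Since $P_k$ is weak\* closed, it contains the limit $y+(\varepsilon+t)a$ of the points $z_\nu$. This contradicts $y\in S$. □

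**Theorem 3.1** KKT Condition under Norm Closedness. *Theorem 2.1 remains true if, in the two constraint qualifications, $Q$ is only assumed to be norm closed.*

*Proof* Let $B$ be the convex hull of $\{0\}$ and the sets (2). By Lemma 2.1, $B$ is weak\* compact, and $Q=\bigcup_{k\ge1}kB$. Proposition 3.1 shows that $Q$ is weak\* closed, so Theorem 2.1 applies. □

**Remark 3.1** Theorem 3.1 contains a part of Banach's closed range theorem, which explains why it takes an additional argument. Let $T:X\to Y$ be a bounded linear operator between Banach spaces such that $T^*$ has norm closed range. Take $\hat x=0$ and the single constraint $u_1(x)=\|Tx\|\le0$. Then $u_1^\diamond(0,d)=\|Td\|$ and $K=\ker T$, and Hahn–Banach gives $Q=T^*Y^*$. Both qualifications therefore hold in the norm sense. Applying Theorem 3.1 to each continuous linear objective that vanishes on $\ker T$ yields $T^*Y^*=(\ker T)^\perp$.
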